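# The Convex Hull of a Bounded Trilinear Product, with Extensions to More Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n$ be the graph of $x_1\cdots x_n$ over a box in the nonnegative orthant, with a lower and an upper bound on the product. Belotti, Miller and Namazifar described the convex hull of $M_2$ by McCormick inequalities, bounds and lifted tangent inequalities. We describe the convex hull of $M_3$ for all such bounds. After bound tightening, it is defined by the analogues of these three families and at most twelve further linear inequalities, which we list. The description extends to every $n$ when at most two variables have a positive lower bound.

For positive boxes, and product bounds that are not attained at a vertex of the box, we characterize for every $n$ when no further inequality is needed. We also show that two propositions announced by the same authors fail for $n=3$. In general, the hull is obtained by imposing the lifted tangent inequalities on a polytope generated by points over the edges of the box. Optimizing over this polytope is NP-hard.

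*Keywords:* Global optimization, convex hulls, bounded products, trilinear functions, lifted inequalities

## 1 Motivation

Let $n\ge2$, $f(x)=\prod_{i=1}^n x_i$, and $B=[\ell,u]$ with $0\le \ell_i<u_i$. We study the set

$$M_n=\{(x,z)\in B\times[L,U] : z=f(x)\},\qquad f(\ell)\le L<U\le f(u).$$

We write $M_n^\star$ for the case $L=f(\ell)$, $U=f(u)$. The inequalities defining $D=B\times[L,U]$ are called *the bounds*. Branch-and-bound solvers often know better bounds on a product than those implied by its factors. The convex hull of $M_n$ is the strongest convex relaxation that uses this information.

The hull of $M_n^\star$ is a polytope [12]. Its facets are given by McCormick [9] for $n=2$ and by Meyer and Floudas [10] for $n=3$. Lee, Skipper and Speakman [8] give them for every $n$ when at most one $\ell_i$ is positive.

With bounds on the product, Belotti, Miller and Namazifar [3, Theorem 2.1] showed that $\operatorname{conv}(M_2)$ is defined by the McCormick inequalities, the bounds, and an infinite family of *lifted tangent inequalities*; see also [4]. Nguyen, Richard and Tawarmalani [11] obtained a closed form and allowed exponents. Anstreicher, Burer and Park [1] gave second-order cone descriptions. All these results concern two factors. Belotti [2] replaces the box by a wedge, and finds the upper envelope for every $n$ and the lower envelope for $n=2$.

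For $n\ge3$, Propositions 4.1 and 4.2 of [3] state without proof that $\operatorname{conv}(M_n^\star)$ and the lifted tangent inequalities suffice when only one product bound is nontrivial. We show that both statements are false. The product bounds create new facets on the *lower* side of the hull, where tangent inequalities have no effect.

These facets are our subject. We determine them for $n=3$ (Theorem 3.3), and for every $n$ when at most two lower bounds are positive (Theorem 5.1). For positive boxes, Theorem 5.2 says when they are absent. Its condition is always sufficient, and it is necessary if $L$ and $U$ are not values of $f$ at vertices of $B$.

Section 2 is preparatory: it carries constructions of [3,11] over to $n$ variables. For arbitrary $n$ and $B$ we describe the lower side by its generating points, not by its facets. Section 4 explains why a tractable list of facets is unlikely in that generality.

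## 2 Lifted tangent inequalities for $n\ge2$

### 2.1 The two sides of the hull

Put

$$E=\{(x,z)\in D: z\ge f(x)\},\qquad C=\{(x,z)\in D: z\le f(x)\},\qquad P=\operatorname{conv}(E).$$

The following splitting is known, and is used for $n=2$ in [11].

**Lemma 2.1** $\operatorname{conv}(M_n)=P\cap\operatorname{conv}(C)$.

*Proof.* The inclusion $\subseteq$ is clear. Let $w\in D\setminus\operatorname{conv}(M_n)$, and take a closed half-space $G$ that contains $w$ and misses $M_n$. On the convex set $G\cap D$, the function $f(x)-z$ has no zero, so it has constant sign. Hence $G$ misses $E$ or $C$, and therefore misses its convex hull. ∎

Call the bounds *tight* if $\ell_i\prod_{j\ne i}u_j\ge L$ and $u_i\prod_{j\ne i}\ell_j\le U$ for all $i$. Replacing $\ell_i$ and $u_i$ by

$$\max\Big\{\ell_i,\ L\big/\textstyle\prod_{j\ne i}u_j\Big\}\quad\text{and}\quad \min\Big\{u_i,\ U\big/\textstyle\prod_{j\ne i}\ell_j\Big\},$$

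with $U/0=\infty$, gives the exact range of $x_i$ on $M_n$. This makes the bounds tight and leaves $M_n$ unchanged.

Part (a) below is an instance of the edge property of reverse convex sets [6].

**Lemma 2.2**

(a) *$P$ is a full-dimensional polytope, and each of its vertices $(x,z)$ has $x$ on an edge of $B$.*

(b) *Every facet of $P$ other than a bound is defined by an inequality $a\cdot x-z\le c$ with $0\ne a\ge0$. All points of $E$ on such a facet belong to $M_n$.*

(c) *An inequality of this form that is valid for $M_n$ is valid for $P$. If finitely many of them, together with the bounds, define $P$ for the tightened box, then the same holds for the original box.*

*Proof.* (a) The set $E$ is compact and has interior points. Suppose $x_i$ and $x_j$ lie strictly between their bounds. Multiplying them by $1+t$ and $1-t$ multiplies $f$ by $1-t^2$, so the point is not extreme. Over each edge of $B$, $f$ is affine and $E$ is polyhedral.

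(b) Let $a\cdot x-\gamma z\le c$ define the facet. Within $D$, the set $E$ is closed under decreasing $x$ and increasing $z$. Thus $a_i<0$ would force $x_i=\ell_i$ on the facet, and $\gamma<0$ would force $z=U$. So $a\ge0$ and $\gamma\ge0$.

Suppose a point of $E$ on the facet has $f(x)<z$. Then $x_i=u_i$ whenever $a_i>0$, and $z=L$ if $\gamma>0$. The inequality is then a nonnegative combination of bounds, a contradiction. Hence $z=f(x)$ at all such points. If $\gamma=0$, this forces $z=U$ on the facet, since $z$ could otherwise be increased. So we can take $\gamma=1$. Finally, $a=0$ would give the bound $z\ge L$.

(c) From a point of $E$ we reach $M_n$ by increasing $x$, which proves the first claim. By (b), a facet of $P$ other than a bound is spanned by points of $M_n$. Its inequality therefore also defines a facet after tightening, and must appear in the list. ∎

### 2.2 Lifting a tangent inequality

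Fix a vector $a>0$ and consider the monotone path from $\ell$ to $u$ given by

$$x_i(t)=\min\{u_i,\max\{\ell_i,t/a_i\}\},\qquad t\ge0 .$$

For $\zeta\in[L,U]$, let $p(\zeta)$ be the point of the path at which $f=\zeta$, and put $\varphi(\zeta)=a\cdot p(\zeta)$. For $t>0$, the point $x(t)$ minimizes $a\cdot x-t\log f(x)$ over $B$. Consequently

$$\varphi(\zeta)=\min\{a\cdot x:(x,\zeta)\in C\}.$$

Let $K$ consist of $L$, $U$, and the values in $(L,U)$ that $f$ takes at vertices of $B$ on the path. Then $|K|\le n+1$.

While exactly $k\ge1$ coordinates move, $\zeta$ is proportional to $t^k$. Hence $\varphi'(\zeta)=t/\zeta$ is nonincreasing. This derivative can jump only where the path pauses, and it pauses only at vertices of $B$. So $\varphi$ is concave between consecutive elements of $K$. It follows that the *lifted tangent inequality*

$$a\cdot(x-p(L))\ \ge\ \gamma_a\,(z-L),\qquad \gamma_a=\min_{\zeta\in K\setminus\{L\}}\frac{\varphi(\zeta)-\varphi(L)}{\zeta-L}, \tag{1}$$

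is valid for $C$. For $n=2$, when $p(L)$ and $p(U)$ are interior to $B$, this is the inequality given by (2) and (9) of [3].

**Theorem 2.3** *For every $n\ge2$, $\operatorname{conv}(M_n)$ is the set of points of $P$ that satisfy (1) for all $a>0$.*

*Proof.* By Lemma 2.1, it suffices to show that every $(\bar x,\bar z)\in D\setminus\operatorname{conv}(C)$ violates some inequality (1).

Take a violated inequality $a\cdot x\ge c+\gamma z$ that is valid for $C$. If $a_i<0$, replace $x_i$ by $u_i$; the inequality stays valid and violated. Adding a small multiple of $\sum_i(x_i-\ell_i)\ge0$, we may assume $a>0$. Validity means that the line $c+\gamma\zeta$ lies below $\varphi$. Replace this line by a piece of the convex envelope of $\varphi$ that is active at $\bar z$. It then meets $\varphi$ at two or more elements of $K$. Let $\zeta_0$ be the smallest of them. If $\zeta_0=L$, the inequality is (1).

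Otherwise $v=p(\zeta_0)$ is a vertex of $B$ different from $\ell$ and $u$. Let $I=\{i:v_i=u_i\}$, and let $J$ be its complement. The inequality reads

$$\sum_{i\in I}a_i(x_i-u_i)+\sum_{j\in J}a_j(x_j-\ell_j)\ge\gamma(z-\zeta_0).$$

Multiply the first sum by

$$\theta=\min_{\zeta\in K,\ \zeta<\zeta_0}\frac{\gamma(\zeta_0-\zeta)}{\varphi(\zeta_0)-\varphi(\zeta)}\ \ge 1 .$$

The new inequality is still violated. Only the coordinates in $I$ move before $v$, and only those in $J$ move after $v$. By piecewise concavity, the new inequality therefore holds at every point $(p(\zeta),\zeta)$. Comparing one-sided derivatives at $\zeta_0$ gives

$$\theta\max_{i\in I}a_iu_i\le\gamma\zeta_0\le\min_{j\in J}a_j\ell_j .$$

So for the new coefficient vector, the coordinates in $I$ still reach their upper bounds before those in $J$ start to move. The path traces the same curve, and the new inequality is valid for $C$. It holds with equality at $\zeta_0$ and at a smaller element of $K$. After finitely many repetitions we reach $\zeta_0=L$. ∎

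## 3 Linear envelopes for $n=3$

### 3.1 Unbounded product

For any $n$, let $P^\star=\operatorname{conv}\{(x,z):x\in B,\ z\ge f(x)\}$. This is a polyhedron whose vertices are the points $(v,f(v))$ with $v$ a vertex of $B$ [12]. For $n=3$, it is defined by $x\in B$ and at most six inequalities $a\cdot x-z\le c$ with $a\ge0$, listed by Meyer and Floudas [10]. We call these the *envelope inequalities*.

They do not suffice once the product is bounded, even if the bounds are tight.

**Example 3.1** Let $B=[1,4]\times[1,2]\times[1,2]$.

First take $L=1$ and $U=6$. The point $(\frac52,2,\frac32,6)$ is the midpoint of $(4,2,1,8)$ and $(1,2,2,4)$, so it lies in $\operatorname{conv}(M_3^\star)$. On $M_3$ we have $2x_1+4x_2-8\le x_1x_2=z/x_3$, and hence

$$4x_1+8x_2+6x_3-z-28\le(2-x_3)(z/x_3-6)\le0 .$$

At our point, the left side equals $1$.

Next take $L=3$ and $U=16$. The point $(\frac52,\frac32,1,3)$ is the midpoint of $(4,1,1,4)$ and $(1,2,1,2)$. On $M_3$ we have $x_1+x_3-1\le z/x_2$, and hence

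$$x_1+\tfrac32x_2+x_3-z-\tfrac52\le(x_2-1)(\tfrac32-z/x_2)\le0 .$$

At our point, the left side equals $\frac14$.

Both points lie in $C$. Every point of $C$ arises from a point of $M_3$ by increasing $x$. So both satisfy every valid inequality $a\cdot x\ge c+\gamma z$ with $a\ge0$, however the tangents are chosen and lifted. This refutes Propositions 4.1 and 4.2 of [3].

### 3.2 Nontrivial bounds on the product

Tighten the bounds, scale so that $u=(1,1,1)$, and order the variables so that $\ell_1\le\ell_2\le\ell_3$. Tightness now reads $L\le\ell_1$ and $U\ge\ell_2\ell_3$.

For $a\ge0$, let $c(a)$ be the maximum of $a\cdot x-z$ over $M_3$. It is attained at an endpoint of one of the at most twelve segments of $M_3$ that lie over edges of $B$. We call

$$a\cdot x-z\le c(a) \tag{2}$$

a *truncation inequality* if $a$ appears in a row of the following table whose condition holds. Throughout, $\{i,j,k\}=\{1,2,3\}$. Rows L1–L3 are omitted if $L=0$.

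| Row | Condition | Vector $a$ |
|---|---|---|
| U1 | $U\le\ell_k$ | $a_i=a_j=1,\quad a_k=U/\ell_k$ |
| U2 | $U\le\ell_1$ | $\Big(\dfrac{s(1-\ell_2)+U(\ell_2-\ell_1)/\ell_1}{1-\ell_1},\ s,\ \ell_2\Big),\quad s\in\{\ell_2,\ell_3\}$ |
| U3 | $\ell_1\le U\le\ell_2$ | $(1,\ s\ell_3,\ s\ell_2),\quad s=\dfrac{1-U}{\ell_2+\ell_3-\ell_2\ell_3-U}$ |
| L1 | $L\ge\ell_i\ell_j$ | $a_i=\ell_j\ell_k,\quad a_j=\ell_i\ell_k,\quad a_k=L$ |
| L2 | $L\ge\ell_2\ell_3$ | $\Big(\dfrac{s(1-\ell_2)+L(\ell_2-\ell_1)/\ell_2}{1-\ell_1},\ s,\ \ell_1\Big),\quad s\in\{\ell_1,\ \ell_1\ell_3/\ell_2\}$ |
| L3 | $\ell_1\ell_3\le L\le\ell_2\ell_3$ | $(\ell_2\ell_3,\ s,\ s),\quad s=\dfrac{L-\ell_1\ell_2\ell_3}{1+L/\ell_1-\ell_2-\ell_3}$ |

Under the stated conditions, all denominators are positive and $a\ge0$. There are at most twelve truncation inequalities, and they are valid for $P$ by Lemma 2.2(c). Up to scaling, the cuts in Example 3.1 come from rows U1 and L1.

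To show that the table is complete, we classify the facets of $P$ by the vertices of $B$ that they cut off. Call the data *generic* if $0<\ell_1<\ell_2<\ell_3$ and neither $L$ nor $U$ is the value of $f$ at a vertex.

**Lemma 3.2** *For tight generic data, every facet of $P$ is defined by a bound, by an inequality valid for $P^\star$, or by a truncation inequality.*

*Proof.* By Lemma 2.2, we may consider a facet $a\cdot x-z\le c$ with $0\ne a\ge0$. Put $h(x)=a\cdot x-f(x)$. Let $T$ be the set of points on edges of $B$ with $L\le f\le U$ and $h=c$. By Lemma 2.2, $T$ affinely spans $\mathbb R^3$, and $f$ is not constant on $T$.

Name each vertex of $B$ by the set of its coordinates that equal $1$. With $\Lambda=\ell_1\ell_2\ell_3$, we have

$$f(\emptyset)=\Lambda,\qquad f(k)=\ell_i\ell_j,\qquad f(ij)=\ell_k,\qquad f(123)=1.$$

Sets of size at most one have $f<U$, and sets of size at least two have $f>L$.

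Let $Z$ be the set of vertices with $h=c$. Call a vertex *violated* if $h>c$. A violated vertex is either *high* ($f>U$) or *low* ($f<L$). If no vertex is violated, the inequality is valid for $P^\star$. So assume that some vertex is violated. We use three observations.

**(A)** *If $S\subsetneq S'$, $h(S)\ge c$, $h(S')\ge c$, $f(S)<U$ and $f(S')>L$, then $S$ and $S'$ are adjacent and both lie in $Z$.*

Indeed, on the segment from $S$ to $S'$, $f$ is a product of positive nondecreasing affine functions. So $h$ is concave there, and strictly concave if two or more coordinates vary. If the conclusion failed, we would have $h>c$ on the open segment. But that segment contains points with $L\le f\le U$.

**(B)** *Each point of $T$ lies in $Z$, or on an edge with both ends in $Z$, or at level $U$ on an edge whose upper end is violated, or at level $L$ on an edge whose lower end is violated.*

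This holds because $h$ is affine on each edge. Note also that if both ends of an edge in direction $m$ lie in $Z$, then $a_m$ is the product of the other two coordinates on that edge.

**(C)** Suppose $ij$ is violated. Let $p_{kj}$ be the point with $x_k=\ell_k$, $x_j=U/\ell_k$ and $x_i=1$. Then

$$h(p_{kj})=h(ij)-(a_j-\ell_k)(1-U/\ell_k).$$

Comparing with $p_{ki}$ gives

$$p_{kj}\in T\ \Longrightarrow\ \ell_k<a_j\le a_i. \tag{3}$$

Suppose $k$ is violated. Let $q_{kj}$ be the point with $x_k=1$, $x_j=L/\ell_i$ and $x_i=\ell_i$. Then

$$h(q_{kj})=h(k)-(\ell_i\ell_j-a_j\ell_j)\big(L/(\ell_i\ell_j)-1\big),$$

and so

$$q_{kj}\in T\ \Longrightarrow\ a_j<\ell_i\ \text{ and }\ a_i\ell_i\le a_j\ell_j. \tag{4}$$

**Case 1: there are both high and low violated vertices.** By (A), a low one is not contained in a high one. So they are $k$ and $ij$. Every other vertex contains $k$ or is contained in $ij$, and has $h<c$ by (A). Thus $T\subseteq\{p_{ki},p_{kj},q_{ki},q_{kj}\}$, and all four points are needed to span $\mathbb R^3$. Now (3) and (4) give $a_i=a_j>0$ and $a_i\ell_i=a_j\ell_j$. This contradicts $\ell_i\neq\ell_j$.

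**Case 2: all violated vertices are high.** Some point of $T$ has $f<U$. By (B), some $S_0\in Z$ has $f(S_0)<U$. By (A), $S_0$ is contained in no violated vertex. Hence $123$ is not violated, and exactly one or two pairs are.

*One violated pair $ij$, with $i<j$.* By (A), $Z\subseteq\{k,ik,jk,123\}$, and $Z$ does not contain both $k$ and $123$. By (B), $T\subseteq\operatorname{conv}(Z)\cup\{p_{ki},p_{kj}\}$. So either $|Z|=3$ and at least one of these two points lies in $T$, or $|Z|=2$ and both do.

- If $Z=\{ik,jk,123\}$, then $a_i=a_j=1$. The equation $h(p_{kj})=h(123)$ gives $a_k=U/\ell_k$. This is row U1.
- If $Z=\{k,ik,jk\}$, then $a_i=\ell_j>a_j=\ell_i$. By (3), $p_{kj}\in T$.
- If $|Z|=2$, then $a_i=a_j=\alpha$ by (3), and
$$h(ik)-h(123)=(1-\alpha)(1-\ell_j),\qquad h(jk)-h(123)=(1-\alpha)(1-\ell_i).$$
If two of $ik,jk,123$ were in $Z$, all three would be. So $Z$ is $\{k,ik\}$ or $\{k,jk\}$, and $h(123)<c$. Thus $\alpha<1$ and $h(jk)>h(ik)$. It follows that $Z=\{k,jk\}$ and $a_i=a_j=\ell_i$.

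In the last two situations, (3) gives $\ell_k<a_j=\ell_i$. Hence $(k,i,j)=(1,2,3)$, $a_3=\ell_2$ and $a_2\in\{\ell_2,\ell_3\}$. The equation $h(1)=h(p_{13})$ reads

$$a_1+a_2\ell_2=a_1\ell_1+a_2+U\ell_2/\ell_1-U.$$

This is row U2.

*Two violated pairs.* Then $S_0$ is the third pair, and it has the smallest value of $f$ among the pairs. So $S_0=23$ and $\ell_1<U<\ell_2$. By (A), $Z\subseteq\{23,123\}$.

Suppose $p_{k1}\in T$, where $\{j,k\}=\{2,3\}$. Then $a_1\le a_j$ by (3). Also $h(123)\le h(23)$ gives $a_1\le1$. Therefore

$$h(1k)-h(123)=(1-a_j)(1-\ell_j)\le(1-a_1)(1-\ell_1)=h(23)-h(123),$$

which is impossible because $1k$ is violated.

So $T\subseteq\operatorname{conv}(Z)\cup\{p_{23},p_{32}\}$. To span $\mathbb R^3$ we need $Z=\{23,123\}$ and $p_{23},p_{32}\in T$. The first condition gives $a_1=1$. The equation $h(p_{23})=h(p_{32})$ gives $(a_2,a_3)=(s\ell_3,s\ell_2)$ for some $s$. Finally, $h(23)=h(p_{32})$ reads

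$$s(\ell_2+\ell_3)=1+sU+s\ell_2\ell_3-U.$$

This is row U3.

**Case 3: all violated vertices are low.** Some point of $T$ has $f>L$, so some $S_0\in Z$ has $f(S_0)>L$. By (A), $S_0$ contains no violated vertex. Hence $\emptyset$ is not violated, and exactly one or two singletons are.

*One violated singleton $k$; let $i<j$.* By (A), $Z\subseteq\{\emptyset,i,j,ij\}$, and $Z$ does not contain both $\emptyset$ and $ij$. By (B), $T\subseteq\operatorname{conv}(Z)\cup\{q_{ki},q_{kj}\}$. As before, there are three possibilities.

- If $Z=\{\emptyset,i,j\}$, then $a_i=\ell_j\ell_k$ and $a_j=\ell_i\ell_k$. The equation $h(q_{kj})=h(\emptyset)$ gives $a_k=L$. This is row L1.
- If $Z=\{i,j,ij\}$, then $a_i=a_j=\ell_k$. By (4), $q_{kj}\in T$.
- If $|Z|=2$, then both $q_{ki}$ and $q_{kj}$ lie in $T$. By (4), $a_i\ell_i=a_j\ell_j=\beta$, and
$$h(m)-h(\emptyset)=(\beta-\Lambda)(1/\ell_m-1)\qquad(m=i,j).$$
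If two of $\emptyset,i,j$ were in $Z$, all three would be. So $Z$ is $\{i,ij\}$ or $\{j,ij\}$, and $h(\emptyset)<c$. Thus $\beta>\Lambda$ and $h(i)>h(j)$. It follows that $Z=\{i,ij\}$, $a_j=\ell_k$ and $a_i=\ell_k\ell_j/\ell_i$.

In the last two situations, (4) gives $\ell_k=a_j<\ell_i$. Hence $(k,i,j)=(1,2,3)$, $a_3=\ell_1$ and $a_2\in\{\ell_1,\ell_1\ell_3/\ell_2\}$. The equation $h(23)=h(q_{13})$ reads

$$a_1\ell_1+a_2=a_1+a_2\ell_2+L\ell_1/\ell_2-L.$$

This is row L2.

*Two violated singletons.* Then $S_0$ is the third singleton, and it has the largest value of $f$ among the singletons. So $S_0=1$ and $\ell_1\ell_3<L<\ell_2\ell_3$. By (A), $Z\subseteq\{\emptyset,1\}$.

Suppose $q_{k1}\in T$, where $\{j,k\}=\{2,3\}$. Then $a_j\ell_j\le a_1\ell_1$ by (4). Also $h(\emptyset)\le h(1)$ gives $a_1\ell_1\ge\Lambda$. Therefore

$$h(j)-h(\emptyset)=(a_j\ell_j-\Lambda)(1/\ell_j-1)\le(a_1\ell_1-\Lambda)(1/\ell_1-1)=h(1)-h(\emptyset),$$

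which is impossible because $j$ is violated.

To span $\mathbb R^3$ we thus need $Z=\{\emptyset,1\}$ and $q_{23},q_{32}\in T$. This gives $a_1=\ell_2\ell_3$ and $a_2=a_3=s$ for some $s$. Finally, $h(\emptyset)=h(q_{23})$ reads

$$s(\ell_2+\ell_3)=\Lambda+s(1+L/\ell_1)-L.$$

This is row L3. ∎

Passing to the limit gives the main result. Since tightening does not change $M_3$, it covers every nonnegative box and every pair of product bounds.

**Theorem 3.3** *Let $n=3$ and let the bounds be tight. Then $P$ is defined by the bounds, the at most six envelope inequalities, and the at most twelve truncation inequalities. Together with the lifted tangent inequalities (1), these define $\operatorname{conv}(M_3)$.*

*Proof.* By Theorem 2.3, only the claim about $P$ needs proof. Let $Q\supseteq P$ be the polytope defined by the listed inequalities, and let $w$ be an interior point of $Q$.

Approximate the data by a sequence of tight generic data, indexed by $\nu$. If $L=0$, then $\ell_1=0$. In that case choose $L^\nu<\ell_1^\nu\ell_2^\nu$, so that none of rows L1–L3 applies. Pass to a subsequence along which the same rows apply. Their conditions are closed, so they also apply in the limit. Their denominators have positive limits, so their vectors $a$ converge.

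The set $E$ is the closure of the set of points that satisfy all its defining inequalities strictly. Hence $E^\nu\to E$ and $P^\nu\to P$ in the Hausdorff metric, and the right-hand sides in (2) converge. The vertices of $P^\star$ also vary continuously.

For large $\nu$, the point $w$ therefore satisfies the bounds, the envelope inequalities and the truncation inequalities of instance $\nu$. By Lemma 3.2, $w\in P^\nu$, and so $w\in P$. Thus $P$ contains the interior of $Q$, and $P=Q$. ∎

## 4 Results for $M_n^\star$

Conjecture 3.1 of [3] states that minimizing $f(x)+a\cdot x$ over a nonnegative box is NP-complete. An elementary reduction confirms this. We include it to indicate the limits of descriptions like Theorem 3.3.

**Proposition 4.1** *Given rational $a$, $\tau$ and $0<\ell<u$, it is NP-complete to decide whether $\min_{x\in B}\{f(x)+a\cdot x\}\le\tau$.*

*Proof.* The minimum is attained at a vertex, so the problem is in NP. Take an instance of PARTITION [5], given by positive integers $w_1,\dots,w_n$ with sum $2b$. Put

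$$\varepsilon=(2b)^{-3},\qquad \ell_i=1,\qquad u_i=1+\varepsilon w_i,\qquad a_i=-1-\varepsilon b+\varepsilon w_i/2 .$$

Consider the vertex $x_i=1+\varepsilon w_is_i$, where $s\in\{0,1\}^n$. Expanding the product gives

$$f(x)+\sum_i a_i(x_i-1)=1-\frac{\varepsilon^2b^2}{2}+\frac{\varepsilon^2}{2}(w\cdot s-b)^2+\rho,$$

where $0\le\rho\le\sum_{k\ge3}(2b\varepsilon)^k/k!\le\varepsilon^2/5$. This is at most $1-\varepsilon^2b^2/2+\varepsilon^2/5$ if and only if $w\cdot s=b$. ∎

Linear optimization over $P$ is thus NP-hard, even with trivial product bounds. The argument of Karp and Papadimitriou [7] then applies. Unless NP = coNP, no family of inequalities that has polynomial encoding length and is recognizable in NP defines $P$ for all $n$ and $B$.

## 5 Results for $M_n$

### 5.1 At most two positive lower bounds

Let $n\ge3$, scale so that $u=(1,\dots,1)$, and suppose $\ell_3=\dots=\ell_n=0$. Let $E'$ and $P'$ be the sets of Section 2 for three variables $(x_1,x_2,y)$. Here $y\in[0,1]$, and the bounds on $x_1$, $x_2$ and $z$ are unchanged.

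By Theorem 3.3 and Lemma 2.2(c), $P'$ is defined by its bounds and at most eighteen inequalities

$$a_1x_1+a_2x_2+a_3y-z\le c,\qquad a\ge0 . \tag{5}$$

**Theorem 5.1** *Under these assumptions, and for all $L$ and $U$, $\operatorname{conv}(M_n)$ is defined by the bounds, the lifted tangent inequalities (1), and the inequalities (5) with $y=\sum_{i=3}^n x_i-n+3$.*

*Proof.* By Theorem 2.3, it suffices to show that the bounds and (5) define $P$. They are valid because $y\le\prod_{i\ge3}x_i$ on $B$.

Conversely, let $(x,z)\in D$ satisfy (5). If $y<0$, increase $x_3,\dots,x_n$ until $y=0$. The new point satisfies (5), because $(x_1,x_2,0,z)\in E'$. Since $P$ is closed under decreasing $x$ within $B$, we may therefore assume $y\ge0$.

Write $(x_1,x_2,y,z)$ as a convex combination of points $(x_1^\nu,x_2^\nu,y^\nu,z^\nu)\in E'$ with weights $\lambda_\nu$. Choose $\mu_3,\dots,\mu_n\ge0$ with sum $1$ and $1-x_i=\mu_i(1-y)$. For each $\nu$ and each $i\ge3$, take the point with entries $x_1^\nu$, $x_2^\nu$, $z^\nu$, with $x_i=y^\nu$, and with all remaining entries equal to $1$. These points lie in $E$. Their combination with weights $\lambda_\nu\mu_i$ is $(x,z)$. ∎

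### 5.2 When the unbounded hull suffices

We now determine when the description of [3] extends without further inequalities, that is, when

$$\operatorname{conv}(M_n)=\{(x,z)\in\operatorname{conv}(M_n^\star): L\le z\le U,\ \text{(1) holds for all }a>0\}. \tag{6}$$

Assume $\ell>0$. Scale and order the variables so that $\ell=(1,\dots,1)$ and $u=r$, with $r_1\ge\dots\ge r_n>1$. Put $R=f(r)$. Call $\lambda\in[1,R]$ *simple* if one of the following holds:

(i) $\lambda\le r_n$ or $\lambda\ge R/r_n$;

(ii) $r_1=\dots=r_{n-1}$, and $r_1^k\le\lambda\le r_1^kr_n$ for some integer $k\ge0$.

**Theorem 5.2** *Let $n\ge2$ and $\ell>0$. If $L$ and $U$ are simple, then (6) holds. If one of them is neither simple nor the value of $f$ at a vertex of $B$, then (6) fails.*

*Proof.* Name each vertex of $B$ by the set of its coordinates at their upper bounds. A bounded edge of $P^\star$ joins two vertices $S$ and $S'$, which are the only vertices of $B$ that maximize some function $h(x)=a\cdot x-f(x)$. Call the edge *diagonal* if $S$ and $S'$ are not adjacent in $B$. Say that it *crosses* $\lambda$ if $f(S)<\lambda<f(S')$.

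*Step 1: (6) holds if and only if no diagonal edge crosses $L$ or $U$.*

The vertices of $P^\star\cap D$ are vertices of $P^\star$, or points where an edge of $P^\star$ meets $z=L$ or $z=U$. Vertical edges and bounded edges that are not diagonal satisfy $z\ge f(x)$. So if no diagonal edge crosses $L$ or $U$, all vertices of $P^\star\cap D$ lie in $E$. Then $P=P^\star\cap D$, and (6) follows from Theorem 2.3.

Conversely, suppose a diagonal edge crosses $\lambda\in\{L,U\}$ at $(\bar x,\lambda)$. This point lies in $\operatorname{conv}(M_n^\star)$. It also lies in $C$, because the convex envelope of $f$ does not exceed $f$. So it belongs to the right side of (6).

If the multilinear function $h$ is maximized at $x\in B$, it is maximized at every vertex of the smallest face of $B$ containing $x$. Hence the only points of the edge with $z\ge f(x)$ are its two ends, and one of these lies outside $D$. Since the edge is a face of $P^\star\supseteq P$, it follows that $(\bar x,\lambda)\notin P$.

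*Step 2: no diagonal edge crosses a simple value.*

Let the edge $S,S'$ cross a simple $\lambda$. We claim that $f(S)\le f(S'\setminus j)$ for some $j\in S'\setminus S$. In case (i), $S=\emptyset$ or $S'=\{1,\dots,n\}$, and any such $j$ works. In case (ii), $|S|\le k<|S'|$. Take $j=n$ if $n\in S'\setminus S$, and any $j\in S'\setminus S$ otherwise. Then $S'\setminus j$ has at least $|S|$ elements, and it contains $n$ only if $S$ does. This proves the claim.

Now

$$h(S\cup j)+h(S'\setminus j)-h(S)-h(S')=(r_j-1)\big(f(S'\setminus j)-f(S)\big)\ge0 .$$

So $S\cup j$ also maximizes $h$, and $S'=S\cup j$.

*Step 3: two families of diagonal edges.*

An edge of $P^\star$ for a face of $B$ is also an edge for $B$. Let $i,j,m\notin S$ be distinct. By the McCormick description, $S\cup i$ and $S\cup j$ form an edge. We show that if $r_i>\max\{r_j,r_m\}$, then $S\cup i$ and $S\cup jm$ also form an edge.

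Restrict to the face on which only $x_i,x_j,x_m$ vary, and divide $z$ by $f(S)$, so that we may take $S=\emptyset$. Fix $a_j\in(r_m,r_i)$ and $a_m\in(r_j,r_i)$. For $a_i=1$ we have

$$h(i)=h(\emptyset)<h(j)<h(jm).$$

For $a_i=r_jr_m$ we have

$$h(jm)=h(ijm)<h(ij)<h(i).$$

Thus $h(i)=h(jm)$ for some $a_i\in(1,r_jr_m)$. For this choice, $h$ strictly decreases along every edge of the face that leaves $i$ or $jm$. These edges reach the other six vertices, so $i$ and $jm$ are the only maximizers.

*Step 4: necessity.*

Suppose that $\lambda$ is not a vertex value and that no diagonal edge crosses it. By the first family in Step 3, all sets of the same size lie on the same side of $\lambda$. So there is a $k$ such that $f(S)<\lambda$ exactly when $|S|\le k$. If $k=0$ or $k=n-1$, then (i) holds.

Let $1\le k\le n-2$. If $r_1>r_{n-1}$, choose $S\subseteq\{2,\dots,n-2\}$ with $|S|=k-1$. The diagonal edge from $S\cup\{1\}$ to $S\cup\{n-1,n\}$ then crosses $\lambda$, a contradiction. So $r_1=r_{n-1}$ and $r_1^k<\lambda<r_1^kr_n$, which is (ii). ∎

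For $n=2$, tight bounds always satisfy (i). This explains why the McCormick inequalities, the bounds and the lifted tangent inequalities suffice in [3]. If all ratios $u_i/\ell_i$ are equal, every level satisfies (ii), which gives the following.

**Corollary 5.3** *If $\ell>0$ and $u_i/\ell_i$ does not depend on $i$, then (6) holds for every $n$ and all bounds $L$ and $U$ on the product.*
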